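# Beyond the Spectral Gap: When Gossip Restores Gaussian Inference in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

On a large network, the error of one client in constant-step decentralized SGD can stay non-Gaussian, because a few gradient noises carry a fixed share of its variance. An obvious remedy is to finish with $q$ rounds of gossip. We ask whether this works, and how fast. On an expander every round shrinks disagreement by a constant factor, yet the shape of the error depends on symmetry. On every vertex-transitive network with weights bounded below, the error is nearly Gaussian once $q$ is large and the stepsize is small, whatever the network size. On vertex-transitive expanders the Kolmogorov error is $O(1/q)$ plus the Berry–Esseen term of centralized SGD, and bounded-degree Cayley expanders attain the order $1/q$. Without symmetry the remedy can fail completely. We construct expanders of degree at most 18 on which 90% of the clients become Gaussian only when the network average dominates their variance. This takes, to first order, the full number of rounds prescribed by the second eigenvalue.

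## 1 Introduction

In decentralized stochastic gradient descent (DSGD), each client takes a gradient step on its own data and then averages with its neighbors (Nedić and Ozdaglar, 2009; Lian et al., 2017). Convergence rates, bias and covariance are understood through the spectrum of the communication matrix (Koloskova et al., 2020; Takezawa et al., 2026; Versini et al., 2026). On a fixed network with decreasing steps, the iterates obey a central limit theorem (Bianchi et al., 2013). Li, Lei and Wu (2026) showed that large networks behave differently. When the number $m$ of clients far exceeds the inverse stepsize $1/\eta$, the error of a single client on an expander, or on a torus of dimension at least three, is not asymptotically Gaussian.

Their model allows $q$ final rounds of gossip, that is, averaging without gradient steps. In their simulations on small tori, four such rounds visibly reduce the imbalance between the two tails. We ask the general question: *does gossip make a client's error Gaussian before the whole network has reached consensus, and at what rate?* Consensus costs order $\log(m\eta)$ rounds on an expander, so the issue is whether a budget independent of $m$ suffices.

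The spectral gap suggests an exponential rate, but that reasoning ignores standardization. Gossip shrinks the influential noise terms together with the many small terms that are supposed to hide them. What matters is whether a row of $W^q$ spreads out *after normalization in $\ell^2$*, and rapid mixing does not decide this.

**Contributions.**

- *Symmetry suffices.* On vertex-transitive networks, the largest variance share of one noise term is $O(1/q+\eta)$, with no assumption on size or spectral gap (Theorem 3).
- *The optimal rate on symmetric expanders.* The worst-case Kolmogorov error over large vertex-transitive expanders has exact order $1/q$ (Theorems 4 and 5). Accuracy $\epsilon$ thus requires order $1/\epsilon$ rounds, although variance contracts exponentially.
- *Expansion does not suffice.* On a family of bounded-degree expanders, 90% of the clients are asymptotically Gaussian if and only if consensus dominates their variance. This holds for every choice of $q$ (Theorem 7 and Corollary 8).

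**Scope and related work.** We use the scalar quadratic model of Li, Lei and Wu (2026). The only earlier rate we know is implicit in their appendix. Their bound for old time lags on the $d$-dimensional torus, $d\ge3$, translates into a gossip rate $q^{-(d+2)/4}$ while consensus and discounting are negligible. It rests on explicit Fourier analysis. Our proofs use tools from random walks on groups and from eigenvector localization, which Appendix G credits and compares.

## 2 Problem setting and gossip filters

All clients share the objective $h(x-\theta^\star)^2/2$, with fixed $h>0$. Their stacked errors follow
$$e_{t+1}=W(ae_t-\eta\sigma\xi_{t+1}),\qquad a=1-\eta h\in[0,1).$$

**Assumption 1 (Network and noise).** (i) The $m\times m$ matrix $W$ is symmetric, nonnegative and stochastic, with $W_{ii}\ge1/2$. Its positive entries are at least $w>0$. (ii) The noise variables are i.i.d. over clients and times, with mean zero, variance one and $\beta_3=\mathbb E|\xi|^3<\infty$.

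Thus $W$ is positive semidefinite, and degrees are at most $1/w$. Write $\lambda_2$ for its second eigenvalue. The network has *gap $g$* if $\lambda_2\le1-g$. It is *vertex-transitive* if the permutations preserving $W$ act transitively on clients.

We take $e$ stationary and apply $q$ gossip rounds. The standardized error of client $i$ is then
$$Y_i=-S_2^{-1/2}\sum_{k\ge0}\sum_jc_{kj}\xi_{kj},\qquad c_{kj}=a^k(W^{k+q+1})_{ij},\qquad S_r=\sum_{k,j}c_{kj}^r .$$
Let $\Delta_i(q)$ be the Kolmogorov distance between the law of $Y_i$ and $\mathcal N(0,1)$. Define the largest influence, the Berry–Esseen ratio and the consensus share of the variance by
$$\Lambda_i(q)=\frac{\max c_{kj}}{S_2^{1/2}},\qquad \Gamma_i(q)=\frac{S_3}{S_2^{3/2}},\qquad \rho_i(q)=\frac1{m(1-a^2)S_2}.$$

**Lemma 1 (Gaussian error).** Under Assumption 1, $\Delta_i\le.56\,\beta_3\Gamma_i\le.56\,\beta_3\Lambda_i$. For a fixed non-Gaussian noise law, $\Delta_i\to0$ along a sequence of filters if and only if $\Lambda_i\to0$. If $\mathbb E\xi^3\ne0$, then $\Delta_i\ge c_\xi\Gamma_i$, where $c_\xi>0$ depends only on the noise law.

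The first two assertions are Lemma 1 of Li, Lei and Wu (2026). The third shows that, for skewed noise, $\Gamma_i$ is the actual order of the error. The next elementary bound records what the spectral gap gives.

**Proposition 2 (Consensus suffices).** Under Assumption 1(i) with gap $g$,
$$\Lambda_i^2\le2(1-\rho_i)+\frac{4\eta h}m,\qquad 1-\rho_i\le\frac{2m\eta h}{g}\,\lambda_2^{2q+2}.$$

On growing expanders the error is therefore asymptotically Gaussian when $q-q_*\to\infty$, where
$$q_*=\frac{\log(m\eta h)}{2\log(1/\lambda_2)}.$$
The remaining sections concern what happens earlier.

## 3 When gossip makes the error Gaussian

**Theorem 3 (Symmetric networks).** Under Assumption 1(i), let $W$ be vertex-transitive. For every $q\ge1$,
$$\Lambda_i(q)^2\le\frac{160}{wq}+4\eta h .$$

So for fixed $w$, any $q\to\infty$ restores the Gaussian approximation as $\eta\to0$, however slowly $q$ grows relative to $m$. The proof combines the rows of $W^n$ at two different clients. If these rows were concentrated, their combination would have a Rayleigh quotient too large for the later return probabilities (Appendix C).

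The lower bound on the weights is needed. On the lazy complete graph, row $i$ of $W^N$ is $2^{-N}\delta_i+(1-2^{-N})/m$, and the client's own noise stays influential until consensus.

## 4 The optimal rate on symmetric expanders

Theorem 3 gives Kolmogorov error $O(q^{-1/2}+\eta^{1/2})$. On expanders we can identify the right order.

**Theorem 4 (Upper bound).** Under Assumption 1(i), let $W$ be vertex-transitive with gap $g$. There is $C=C(w,g)$ such that, for every $q\ge1$,
$$\Gamma_i(q)\le\frac Cq+\sqrt{\frac{2\eta h}m}.$$

The second term has the order of $\Gamma_i(\infty)$, the Berry–Esseen ratio of centralized SGD with batch size $m$. The proof applies the second-moment method to pairs of walks that meet twice, a fixed number of steps apart. Expansion makes the main term of the second moment small (Appendix D).

**Theorem 5 (Lower bound).** There are absolute constants $w,g,c>0$ with the following property. For every $q\ge1$ there are arbitrarily large Cayley networks, satisfying Assumption 1(i) and having gap $g$, on which
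$$\Gamma_i(q)\ge c/q\qquad\text{for every client, whenever } m\eta h\ge4^{q+1}.$$

These networks contain well-connected communities of about $q^2$ clients, which are the cosets of a subgroup. After $q$ rounds the client's own community still carries a fixed share of its variance (Appendix E). The networks depend on $q$. Proposition 2 shows that their size must be exponential in $q$.

**Corollary 6 (Worst-case gossip rate).** Fix sufficiently small $w,g>0$ and a noise law with $\mathbb E\xi^3\neq0$. Let $\mathsf D(q)$ be the supremum of $\limsup\Delta_i(q)$ over all sequences of vertex-transitive networks and stepsizes satisfying Assumption 1, with gap $g$ and $m\eta\to\infty$. Then $c/q\le\mathsf D(q)\le C/q$ for all $q\ge1$.

This follows directly from Lemma 1 and the two theorems.

## 5 An expander that preserves influential noise

It is easy to keep one client non-Gaussian by weakening its links. The next result affects most clients, at every gossip budget, with bounded degrees.

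**Theorem 7 (Persistent influence).** There is a sequence of networks with $m\to\infty$, degrees at most 18 and $\lambda_2\le.999$, satisfying Assumption 1(i) with $w=1/16000$, that has the following property. Each network has a set $X$ of at least $.9m$ clients such that
$$1-\rho_i(q)\le C\{\Lambda_i(q)^2+\eta h\}$$
for all $i\in X$, all $q\ge0$ and all $\eta h\in(0,1]$. The constant $C$ is absolute.

Up to the $\eta$ terms, this reverses the first inequality of Proposition 2. A single noise variable carries a fixed fraction of all the variance that is not consensus.

**Corollary 8 (No Gaussian limit before consensus).** On these networks, let $\eta\to0$ and $m\eta\to\infty$, and fix a non-Gaussian noise law. For any clients $i\in X$ and any sequence of budgets $q$,
$$\Delta_i(q)\to0\quad\Longleftrightarrow\quad\rho_i(q)\to1 .$$
Moreover, $\Delta_i(q)\to0$ if $q-q_*\to\infty$, while $\liminf\Delta_i(q)>0$ if $q\le(1-\epsilon)q_*$ for some fixed $\epsilon>0$.

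The construction adds a hierarchy of slow clients, or traps, to a cubic expander. Traps of level $j$ forget their value at a rate close to $(1+2^{-j})/1000$ per round, so higher levels are slower. They are also rarer. After $q$ rounds the levels with $2^j\asymp q$ dominate, and each client of $X$ is strongly influenced by one trap at such a level. The influential noise term changes as gossip proceeds, but its share does not decay (Appendix F).

## 6 Discussion

On symmetric expanders, a gossip budget of order $1/\epsilon$ gives Gaussian error $\epsilon$ for all large networks, and no smaller order does. On general expanders, no budget independent of $m$ works, even for a typical client.

The results also bear on the hybrid reference of Li, Lei and Wu (2026). For $a>0$, the lags $k\ge K$ of the filter without gossip are proportional to the filter with $q=K$. When all lags $k<K$ are retained, the replacement term in their coverage bound therefore equals $\beta_3\Gamma_i(K)$. Theorems 4 and 5 give its worst-case order on symmetric expanders. On the networks of Theorem 7 it stays bounded below until the omitted lags are dominated by consensus.

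Without a spectral gap we obtain only the rate $q^{-1/2}$, and we do not know whether $1/q$ holds on all vertex-transitive networks as $\eta\to0$. Theorem 7 is an existence result with large constants. It does not say how often persistent influence occurs in deployed networks. We do not treat nonlinear objectives or time-varying communication, and we report no simulations.

## Appendix A. Roadmap and notation

| Result | Proof | Key ingredients |
|---|---|---|
| Lemma 1, Proposition 2 | Appendix B | Characteristic functions; consensus split |
| Theorem 3 | Appendix C | Log-convexity; Rayleigh quotient of two rows |
| Theorem 4 | Appendix D | Two-path inequality; recursion over set sizes |
| Theorem 5 | Appendix E | Expanding generators of $SL_2$; free products |
| Theorem 7, Corollary 8 | Appendix F | Tower of lifts; eigenvectors on a comb |

Throughout, $p_n=W^n\delta_i$, and norms refer to counting measure. Products and powers of functions are pointwise. The symbol $\preceq$ denotes the semidefinite order. Unnumbered constants $c,C$ may change from line to line.

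## Appendix B. Independent sums and return probabilities

### B.1 Proof of Lemma 1

Only the last assertion needs proof. Put $\gamma=\mathbb E\xi^3$. Near zero,
$$\log\mathbb Ee^{\mathrm is\xi}=-s^2/2-\mathrm i\gamma s^3/6+o(|s|^3).$$
The standardized weights lie in $[0,1]$. Hence there is $t_0>0$, depending only on the noise law and satisfying $|\gamma|t_0^3\le1$, such that for $0<t\le t_0$,
$$\mathbb Ee^{\mathrm itY_i}=\exp\{-t^2/2+\Gamma_it^3(\mathrm i\gamma/6+\epsilon_t)\},\qquad|\epsilon_t|\le|\gamma|/12 .$$
So $\mathbb E\sin(tY_i)$ has the sign of $\gamma$ and magnitude at least $c\Gamma_it^3$.

Take a smooth nonzero $\chi\ge0$ with compact support in $(0,t_0)$, and set $F(y)=\int\sin(ty)\chi(t)\,dt$. This is an odd Schwartz function, so its Gaussian mean is zero. Integration by parts gives $c\Gamma_i\le|\mathbb EF(Y_i)|\le\|F'\|_{L^1}\Delta_i$. ∎

### B.2 Proof of Proposition 2

Let $N=q+1$. Since $\|p_n\|_2^2=1/m+\|p_n-1/m\|_2^2$,
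$$(1-\rho_i)S_2=\sum_{k\ge0}a^{2k}\|p_{N+k}-1/m\|_2^2\le g^{-1}\|p_N-1/m\|_2^2. \tag{B.1}$$
We also have $\eta h\le1-a^2\le2\eta h$, so
$$\rho_iS_2\le(m\eta h)^{-1},\qquad S_2^{-1}\le2m\eta h. \tag{B.2}$$
The second assertion follows from $\|p_N-1/m\|_2\le\lambda_2^N$. The first follows from $c_{kj}^2\le2(1-\rho_i)S_2+2/m^2$. ∎

### B.3 Vertex-transitive networks

If $W$ is vertex-transitive, then $u_n=W^n(x,x)$ does not depend on $x$. It is the $n$th moment of a probability measure on $[0,1]$. By Cauchy–Schwarz and positive semidefiniteness,
$$r_n:=u_{n+1}/u_n\le1\ \text{ is nondecreasing},\qquad W^n(x,y)\le u_n,\qquad\|p_n\|_2^2=u_{2n}. \tag{B.3}$$
Appendices C and D use symmetry only through the constancy of these diagonals.

## Appendix C. Proof of Theorem 3

Put $\kappa_n=u_n^2/u_{2n}\le1$. This sequence is nonincreasing, because $\kappa_{n+1}/\kappa_n=r_n^2/(r_{2n}r_{2n+1})$. Let $N=q+1$ and $n=\lfloor N/2\rfloor\ge q/2$. Let $k\ge1$ be the least integer with $u_{n+k}\le u_n/2$, or $k=\infty$ if there is none.

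*Spreading over time.* By (B.3), the largest weight is $u_N$, and $u_{2N+l}\ge u_{2N}/2$ for $l<k$. Using $(1-t)^K\le(1+Kt)^{-1}$,
$$S_2\ge\frac{u_{2N}}2\sum_{0\le l<k/2}a^{2l}\ge\frac{u_{2N}}{2(2/k+1-a^2)} .$$
Hence $\Lambda_i^2\le4\kappa_{2n}/k+4\eta h$. It suffices to prove that $\kappa_{2n}\le20k/(wn)$ when $k<\infty$.

*Spreading over clients.* Since $u_{n+k}=\sum_xW^k(i,x)p_n(x)$, some client within distance $k$ of $i$ has $p_n(x)\le u_n/2$. Choose a nearest such $x$. Define $V(y)=(W^n(i,y),W^n(x,y))\in\mathbb R^2$ and $v=|V|$, and put $\omega=V/v$ where $v>0$. Then $\|v\|_2^2=2u_{2n}$ and
$$\langle v,Wv\rangle-2u_{2n+1}=\frac12\sum_{y,z}W(y,z)v(y)v(z)|\omega(y)-\omega(z)|^2 .$$

Along a shortest path from $i$ to $x$ we have $v\ge u_n/2$. This holds before $x$ by minimality, and at $x$ because $W^n(x,x)=u_n$. The vectors $V(i)=(u_n,p_n(x))$ and $V(x)=(p_n(x),u_n)$ form an angle with cosine at most $4/5$, so $|\omega(i)-\omega(x)|^2\ge2/5$. Keep only the edges of the path, in both orientations, and apply Cauchy–Schwarz. The right side above is then at least $wu_n^2/(10k)$. Thus
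$$\frac{\langle v,Wv\rangle}{\|v\|_2^2}\ge r_{2n}(1+s),\qquad s=\frac{w\kappa_n}{20k}.$$

Jensen's inequality for the spectral measure of $v$, together with $v\le W^n\delta_i+W^n\delta_x$, gives
$$2u_{2n}r_{2n}^{2n}(1+s)^{2n}\le\langle v,W^{2n}v\rangle\le4u_{4n}.$$
Now $r_{2n}^n\ge u_{2n}/u_n$ and $(1+s)^{2n}\ge2ns$. Therefore $u_{4n}\ge ns\,u_{2n}^2/\kappa_n$, which is the required bound $\kappa_{2n}\le20k/(wn)$. ∎

## Appendix D. The upper bound on symmetric expanders

Fix an integer $L\ge1$ with $(1-g)^L\le2^{-12}$. For $n\ge L$, define
$$\lambda=r_{8n},\qquad P=W/\lambda,\qquad G=\sum_{k=0}^nP^k,\qquad H(x,y)=G(x,y)^2,\qquad G_0=G(i,i).$$
By (B.3), $\tilde u_k=u_k/\lambda^k$ is nonincreasing for $0\le k\le8n$, and $P^k(x,y)\le\tilde u_k\le1$ in this range. In particular, $G(x,y)\le G_0$.

### D.1 A two-path inequality

**Lemma D.1.** With $C_1=128Lw^{-3L}$, every function $\phi\ge0$ satisfies, pointwise,
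$$(H\phi)^2\le64\,H(\phi\cdot W^LH\phi)+C_1G_0\,H(\phi\cdot W^L\phi).$$

*Proof.* Fix $x$. Consider pairs of paths $(\pi,\pi')$ that start at $x$, have lengths in $\{0,\dots,4n-1\}$ and end at a common client. Give each pair a mass equal to the product of the entries of $P$ along both paths. The total mass is
$$B=\sum_{l,l'<4n}\tilde u_{l+l'}.$$
Splitting this sum into four blocks and using monotonicity gives $\sum_{l,l'<2n}\tilde u_{l+l'}\ge B/4$. Also, two final segments that start at any given clients $y,z$ and end together have total mass at most $\sum_{l,l'<4n}P^{l+l'}(y,z)\le B$.

A *mark* of $(\pi,\pi')$ is a tuple $(s,t,y,z)$ such that
$$0\le s,t\le n,\qquad\pi_s=\pi'_t=y,\qquad\pi_{s+L}=\pi'_{t+L}=z .$$
Its value is $\phi(y)W^L(y,z)/P^L(y,z)^2$, which is at most $w^{-L}\phi(y)$. Let $\mathcal M$ be the sum of the values of all marks. Since $s+L,t+L\le2n$ and $W^L$ is stochastic,
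$$\int\mathcal M\ge\frac B4\sum_{y,z}G(x,y)^2\phi(y)W^L(y,z)=\frac B4H\phi(x). \tag{D.1}$$

To bound $\int\mathcal M^2$, we sum over ordered pairs of marks $(s,t,y,z)$ and $(\bar s,\bar t,\bar y,\bar z)$. Put $\mathcal I=H(\phi\cdot W^LH\phi)(x)$. There are three cases.

*Same order.* Suppose $\bar s\ge s+L$ and $\bar t\ge t+L$. Summing over the successive path segments bounds this contribution by
$$B\sum_{y,z,\bar y}H(x,y)\phi(y)W^L(y,z)H(z,\bar y)\phi(\bar y)=B\mathcal I .$$
Exchanging the two marks gives another $B\mathcal I$.

*Opposite order.* Suppose $\bar s\ge s+L$ and $t\ge\bar t+L$. This contribution is at most
$$B\sum_{y,\bar y}\phi(y)\phi(\bar y)\,\big[G(x,y)(W^LG)(y,\bar y)\big]\big[G(x,\bar y)(W^LG)(\bar y,y)\big].$$
Bound the product of the brackets by the mean of their squares, and use $(W^LG)(y,\bar y)^2\le(W^LH)(y,\bar y)$. The result is at most $B\mathcal I$. Exchanging the marks again gives another $B\mathcal I$.

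*Overlap.* Suppose $|s-\bar s|<L$. Then $y$ and $\bar y$ are within distance $L$, so $W^L(y,\bar y)\ge w^L$. Bound the two values by $w^{-L}\phi(y)$ and $w^{-L}\phi(\bar y)$, and drop the constraints involving $z,\bar z$.

Up to its later marked time, $\pi$ contributes at most $L\{G(x,y)+G(x,\bar y)\}$. Likewise $\pi'$ contributes at most $G_0\{G(x,y)+G(x,\bar y)\}$. The final segments contribute at most $B$. By symmetry in $y,\bar y$, the total is at most
$$4Lw^{-3L}G_0B\,H(\phi\cdot W^L\phi)(x).$$
The case $|t-\bar t|<L$ obeys the same bound.

The lemma follows from (D.1), these bounds and $(\int\mathcal M)^2\le B\int\mathcal M^2$. ∎

### D.2 Operator norms on small sets

For $s\ge1$, let $\Theta(s)=\max_{|A|\le s}\|1_AH1_A\|_{3\to3}$. Since $H$ is symmetric, $\Theta(s)$ also bounds the $3/2\to3/2$ norms of these matrices. By interpolation, it bounds their $2\to2$ norms too. The diagonal of $H$ is $G_0^2$, and its row sums are $\sum_{k,l\le n}\tilde u_{k+l}$. Hence
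$$G_0^2\le\Theta(s)\le(n+1)^2 . \tag{D.2}$$

**Lemma D.2.** Let $J=\lceil5\log(n+1)\rceil$. If $w^{-LJ}s\le2^{-24}m$, then $\Theta(s)\le1+4C_1^2$.

*Proof.* First consider any $s$ with $w^{-L}s\le2^{-24}m$. Choose $A$ and a function $\phi\ge0$ supported on $A$, with $\|\phi\|_3=1$, that attain $\Theta(s)$. The $L$-neighborhood $A^+$ of $A$ has at most $w^{-L}s$ elements. Therefore
$$\|W^L1_{A^+}\|_{2\to2}\le(1-g)^L+\sqrt{|A^+|/m}\le2^{-11}.$$
The $\infty\to\infty$ norm is at most one, so the Riesz–Thorin theorem gives $\|W^L1_{A^+}\|_{3\to3}\le2^{-7}$. On $A$ we have $W^LH\phi=W^L1_{A^+}H\phi$. It follows that $\|1_AW^LH\phi\|_3\le2^{-7}\Theta(w^{-L}s)$.

Take the $\ell^{3/2}(A)$ norm in Lemma D.1 and apply Hölder's inequality:
$$\Theta(s)^2\le\Theta(s)\{\tfrac12\Theta(w^{-L}s)+C_1G_0\}.$$
By (D.2), $C_1G_0\le\Theta(s)/4+C_1^2$. Thus
$$\Theta(s)\le\tfrac23\Theta(w^{-L}s)+\tfrac43C_1^2 .$$
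The hypothesis allows $J$ iterations, and $(2/3)^J(n+1)^2\le1$. ∎

### D.3 Proof of Theorem 4

We show that, for every $N\ge1$,
$$\|p_N\|_3^3\le\frac CN\|p_N\|_2^3+\frac1m\|p_N\|_2^2 . \tag{D.3}$$
Since $\|p_N\|_3\le\|p_N\|_2$, we may assume $N\ge\max(20,10L)$. Put $C_2=8+6L\log(1/w)$.

If $m<N^{C_2}$, use $\|p_N\|_\infty\le1/m+(1-g)^N$ and $\|p_N\|_2\ge m^{-1/2}$. These give (D.3), because $N^{C_2/2}(1-g)^N\le C/N$.

Suppose now that $m\ge N^{C_2}$. Take $n=2\lfloor N/10\rfloor\in[N/10,N/5]$, and let $A$ index the $N^2$ largest entries of $p_N$. Lemma D.2 applies with $s=N^2$. For $f\ge0$ supported on $A$, Cauchy–Schwarz gives
$$\langle f,Gf\rangle\le\|f\|_{4/3}^{4/3}\,\langle f^{2/3},Hf^{2/3}\rangle^{1/2}\le C\|f\|_{4/3}^2 .$$
The arithmetic–geometric mean inequality on the spectrum of $P$ gives $G\succeq(n+1)P^{n/2}$. Since $2N-n/2\ge8n$, (B.3) gives $\lambda^{n/2}u_{2N-n/2}\le u_{2N}$. Hence
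$$\langle f,p_N\rangle^2\le\langle f,W^{n/2}f\rangle\,u_{2N-n/2}\le\frac{u_{2N}}{n+1}\langle f,Gf\rangle\le\frac CN\|p_N\|_2^2\|f\|_{4/3}^2 .$$
By duality, $\|1_Ap_N\|_4^2\le C\|p_N\|_2^2/N$. Therefore
$$\sum_Ap_N^3\le\|p_N\|_2\|1_Ap_N\|_4^2\le C\|p_N\|_2^3/N .$$
Outside $A$, every entry is at most $\|p_N\|_2/N$. This proves (D.3).

Finally, apply (D.3) with $N=k+q+1$, multiply by $a^{3k}$ and sum over $k$. This gives $S_3\le CS_2^{3/2}/q+S_2/m$, and (B.2) completes the proof. ∎

## Appendix E. The lower bound on Cayley expanders

The groups $\mathsf G_e=SL_2(\mathbb F_{2^e})$, $e\ge2$, are uniform expanders with respect to generating sets of bounded size (Kassabov et al., 2006; Lubotzky, 2011). Precisely, there are $w_0,g_0\in(0,1)$ and symmetric probability measures $\mu_e$ on $\mathsf G_e$ with $\mu_e(1)\ge1/2$, positive masses at least $w_0$ and gap $g_0$.

Let $N=q+1\ge2$. Since $|\mathsf G_e|=2^e(4^e-1)$, we can choose $K=\mathsf G_e$ with size $M\in[N^2,15N^2]$. Let $d$ be a large multiple of $e$, so that $K$ is a subgroup of $\mathsf G=\mathsf G_d$. For $x\in\mathsf G$, let $W$ be the right random walk on $\mathsf G$ with step law
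$$(\mu_e+\epsilon\,x\mu_dx^{-1})/(1+\epsilon).$$
The constant $\epsilon\in(0,g_0/2]$ is fixed below and depends only on $g_0$. This network is vertex-transitive, satisfies Assumption 1(i) with $w=\epsilon w_0/2$, and has gap $g=\epsilon g_0/2$.

### E.1 Reduction to a free product

Let $\mathsf F=K*\mathsf G$. Map $\mathsf F$ to $\mathsf G$ by inclusion on the first factor and by conjugation with $x$ on the second. The walk on $\mathsf F$ with step law $(\mu_e+\epsilon\mu_d)/(1+\epsilon)$ projects to $W$. We claim that, for large $d$, some $x$ makes this map injective on the support of the $N$-step law.

We must prevent at most $Q=(2/w_0)^{2N}$ nontrivial products of $2N$ steps from mapping to the identity. Those conjugate into a factor never do. Each of the others is conjugate to a word $k_1b_1\cdots k_rb_r$ with $1\le r\le N$, $k_j\in K\setminus\{1\}$ and $b_j\in\mathsf G\setminus\{1\}$.

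In characteristic two, each of these at most $2NQ$ letters is a nonscalar matrix, so it fixes at most two lines. If $2^d>4NQ$, some line is fixed by none of them. In a basis whose first vector spans that line, every letter has a nonzero lower-left entry. In this basis take
$$x=x^{-1}=\begin{pmatrix}1&t\\0&1\end{pmatrix}.$$
The trace of $k_1xb_1x\cdots k_rxb_rx$ is a polynomial in $t$ of degree $2r$, whose leading coefficient is the product of the lower-left entries. So each word excludes at most $2N$ values of $t$, and an admissible $t$ exists.

Let $A_1,A_2$ be right convolution on $\mathsf F$ by $\mu_e$ and $\epsilon\mu_d$, so that $0\preceq A_1\preceq I$ and $0\preceq A_2\preceq\epsilon I$. Put $A=A_1+A_2$ and $f=A^N\delta_1$. By injectivity,
$$\|p_N\|_3/\|p_N\|_2=\|f\|_3/\|f\|_2. \tag{E.1}$$

### E.2 An approximate top eigenvector

On $K$, let $R_1=(\omega_1-A_1)^{-1}\delta_1$ with $\omega_1=1+M^{-1/2}$. Separating the constant eigenfunction gives $\|R_1\|_2^2\le1+g_0^{-2}=:C_0^2$. Thus $\nu=R_1(1)$ lies in $[1/2,C_0]$.

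Assume $\epsilon C_0\le1/2$. On $\mathsf G$, the value of $(\omega-A_2)^{-1}\delta_1$ at the identity lies between $1/\omega$ and $1/(\omega-\epsilon)$. So there is $\omega_2\in[1/\nu,1/\nu+\epsilon]$ for which $R_2=(\omega_2-A_2)^{-1}\delta_1$ also has $R_2(1)=\nu$.

The functions $F_j=R_j/\nu$ are positive. Put $\sigma_j=\sum_{y\ne1}F_j(y)^2$. Then $\sigma_1\le4C_0^2$. Off the identity, $F_2=A_2F_2/\omega_2$, so $\sigma_2\le(\epsilon C_0)^2(1+\sigma_2)$ and hence $\sigma_2\le2(\epsilon C_0)^2$.

Every element of $\mathsf F$ has a unique form $ky_1\cdots y_r$, where $k\in K$, $r\ge0$, and the $y_l$ are nontrivial letters from alternating factors, starting with $\mathsf G$. Define
$$F(ky_1\cdots y_r)=F_2(y_1)F_1(y_2)F_2(y_3)\cdots .$$
Then $F=1$ on $K$. We fix $\epsilon$ so small that $\sigma_1\sigma_2<1$ and
$$\|F-1_K\|_2^2=M\,\frac{\sigma_2(1+\sigma_1)}{1-\sigma_1\sigma_2}\le\frac M{100}. \tag{E.2}$$

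We have $A_jF_j=\omega_jF_j-\delta_1/\nu$. At a point outside $K$ whose last letter lies in factor $j$, the operator $A_j$ multiplies $F$ by $\omega_j$. The other operator $A_{j'}$ multiplies it by $\omega_{j'}-1/\nu$. On $K$, we have $A_1F=1$ and $A_2F=\omega_2-1/\nu$. With $\lambda=\omega_1+\omega_2-1/\nu\ge1$, this gives
$$(\lambda-A)F=M^{-1/2}1_K. \tag{E.3}$$
Since $F>0$, the Schur test shows that $\|A\|\le\lambda$.

### E.3 Proof of Theorem 5

*Mass on the community.* By (E.3), the Rayleigh quotient of $F$ is at least $\lambda-M^{-1/2}\ge\lambda(1-1/N)$. Jensen's inequality gives $\|A^{N/2}F\|_2^2\ge\lambda^NM/4$. Together with (E.2), this yields $\|A^{N/2}1_K\|_2\ge.4\sqrt{\lambda^NM}$. By left invariance and Hölder's inequality,
$$\sum_{y\in K}f(y)=\frac{\langle1_K,A^N1_K\rangle}M\ge.16\,\lambda^N,\qquad\|f\|_3^3\ge c\lambda^{3N}M^{-2}.$$

*Total energy.* Let $\Pi$ be the projection that averages over the cosets $yK$, and put $A_0=A-\Pi$. Then $\|A_0\|\le1-g_0+\epsilon\le1-g_0/2$. Any operator $T$ commuting with left translations satisfies $\|T\delta_1\|_2=\|T^*\delta_1\|_2$. Hence
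$$\|\Pi A_0^l\delta_1\|_2=\|A_0^l\Pi\delta_1\|_2\le(1-g_0/2)^lM^{-1/2}.$$
Using $A^N=A_0^N+\sum_{l<N}A^{N-1-l}\Pi A_0^l$ and $M\le15N^2$, we obtain
$$\|f\|_2\le(1-g_0/2)^N+2g_0^{-1}\lambda^NM^{-1/2}\le C\lambda^NM^{-1/2}.$$

By (E.1), $\|p_N\|_3^3/\|p_N\|_2^3\ge cM^{-1/2}\ge c/q$. If $m\eta h\ge4^N$, then $(m\eta h)^{-1}\le p_N(i)^2$, so (B.1) and (B.2) give $S_2\le(1+1/g)\|p_N\|_2^2$. Since $S_3\ge\|p_N\|_3^3$, the theorem follows. ∎

## Appendix F. Expanders with a hierarchy of traps

### F.1 Construction

Every cubic graph has a 2-lift whose new adjacency eigenvalues are at most $2\sqrt2$ (Marcus et al., 2015). Start from the complete graph on four vertices and lift $4D$ times. The result is a cubic graph $X$ with $4\cdot16^D$ vertices. Its Laplacian $\mathsf L_X$ has a simple zero eigenvalue, and all other eigenvalues lie in $[1/6,6]$.

The fibers of the covering maps form nested partitions $\mathcal P_0,\dots,\mathcal P_D$ of $X$, where the blocks of $\mathcal P_t$ have size $16^t$. The space $U_t$ of functions constant on these blocks is invariant under $\mathsf L_X$.

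Fix a large absolute constant $j_0$. The *comb* $\mathsf C$ consists of a spine $0,1,\dots,D$ and a tooth for each integer $j\in[j_0,D/2]$. Tooth $j$ is a path $(j,1),\dots,(j,j)$ attached at the spine vertex $j=(j,0)$. Write $|\tau|$ for the distance from $\tau\in\mathsf C$ to $0$. The tip $\tau_j=(j,j)$ has $|\tau_j|=2j$.

The clients are the pairs $(\tau,B)$ with $\tau\in\mathsf C$ and $B\in\mathcal P_{|\tau|}$. The links are as follows.

- Clients of type $0$ are the vertices of $X$. They keep the edges of $X$, with conductance 100.
- If $\tau'$ is a child of $\tau$ and $B\subset B'$, join $(\tau,B)$ to $(\tau',B')$. The conductance is $\theta_j$ if $\tau'=\tau_j$, and 1 otherwise.

Let $\mathsf L$ be the weighted Laplacian, and set $W=I-\mathsf L/1000$.

To define $\theta_j$, let $\mathcal E=[1,1+2^{1-j_0}]$. For $E\in\mathcal E$, let $y(E)\in(3,2+\sqrt3]$ solve $y+1/y=(17-E)/4$. Put
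$$E_j=1+2^{-j},\qquad y_j=y(E_j),\qquad\theta_j=\frac{(4y_j-1)E_j}{16(4y_j-1)-E_j}.$$
Then $\theta_j\in[1/16,1]$ and $16\theta_j-E_j\ge1/222$. For large $j_0$, it follows that $16\theta_j-E\ge1/250$ throughout $\mathcal E$.

Degrees are at most 18 and weighted degrees at most 301. So Assumption 1(i) holds with $w=1/16000$. The comb has at most $t$ vertices at distance $t\ge1$ from $0$, so $m\le|X|(1+\sum_tt16^{-t})\le|X|/.9$.

### F.2 Reduction to the comb

Set $U_{D+1}=\{0\}$. Choose an orthonormal eigenbasis $\{\psi\}$ of $\mathsf L_X$ in which each $\psi$ lies in some $U_n\ominus U_{n+1}$. Write $n(\psi)$ for this index and $\mu(\psi)$ for the eigenvalue.

For a function $f$ on $\mathsf C_n=\{|\tau|\le n\}$ with $n=n(\psi)$, define
$$(f\otimes\psi)(\tau,B)=f(\tau)\,|B|^{-1/2}\sum_{x\in B}\psi(x),$$
with value zero when $|\tau|>n$. The maps $f\mapsto f\otimes\psi$ are isometries whose ranges are orthogonal and span all functions on clients. Each block splits into 16 smaller blocks, so a direct computation gives
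$$\mathsf L(f\otimes\psi)=(J_{n(\psi),\mu(\psi)}f)\otimes\psi .$$

Here $J_{n,\mu}$ is the restriction to $\mathsf C_n$ of a symmetric matrix on the comb. Its entry on an edge is $-4$ times the conductance. Its diagonal entries are:

| Vertex | Diagonal entry |
|---|---|
| root $0$ | $1+100\mu$ |
| other spine vertices | $16$ plus the number of children |
| $(j,l)$ with $1\le l\le j-2$ | $17$ |
| $(j,j-1)$ | $16+\theta_j$ |
| tip $\tau_j$ | $16\theta_j$ |

**Lemma F.1 (Trap eigenvectors).** If $j_0$ is large enough, there are constants $\alpha\in(0,1)$ and $c,C>0$ such that the following holds for all $n\le D$ and $\mu\in[1/6,6]$. The eigenvalues of $J_{n,\mu}$ below 4 are simple, and there is exactly one, $\widehat E_j$, for each integer $j\in[j_0,n/2]$. It satisfies $|\widehat E_j-E_j|\le2^{-j}/8$ and has a unit eigenvector $\varphi_j$ with
$$\varphi_j(\tau_j)\ge1/2,\qquad c\alpha^j\le\varphi_j(0)\le C\alpha^j .$$

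*Proof.* The eigenvalue equations at the last two vertices of tooth $s$ read
$$f(s,s)=\frac{4\theta_s}{16\theta_s-E}\,f(s,s-1),\qquad f(s,s-2)=\Phi_s(E)f(s,s-1), \tag{F.1}$$
where
$$\Phi_s(E)=\frac14\Big(16-E-\frac{\theta_sE}{16\theta_s-E}\Big).$$
The choice of $\theta_s$ gives $\Phi_s(E_s)=1/y_s$. On $\mathcal E$, the function $\Phi_s-1/y$ is bounded by an absolute constant and has derivative at most $-1/4$.

*Eigenvalues.* Delete the tips. The remaining matrix has diagonal entries at least 16 and absolute off-diagonal row sums at most 12, so its eigenvalues are at least 4. By interlacing, $J_{n,\mu}$ has at most as many eigenvalues below 4 as $\mathsf C_n$ has tips.

For each such tip, let $f_j(j,l)=y_j^l$ for $1\le l<j$. Define $f_j(\tau_j)$ by (F.1) with $E=E_j$, and put $f_j=0$ elsewhere. The residual $(J_{n,\mu}-E_j)f_j$ equals $-4y_j$ at $(j,0)$, equals $4$ at $(j,1)$, and vanishes elsewhere. Also $f_j(\tau_j)\ge40y_j^{j-1}$, so $\|f_j\|_2\ge3^j$ and $f_j(\tau_j)\ge.99\|f_j\|_2$.

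Hence some eigenvalue lies within $C3^{-j}\le2^{-j}/8$ of $E_j$. These intervals are disjoint, so they account for all eigenvalues below 4. Every other eigenvalue is at distance at least $2^{-j}/4$ from $E_j$. Consequently, with a suitable sign, $\varphi_j$ is within $C(2/3)^j$ of $f_j/\|f_j\|_2$. This gives $\varphi_j(\tau_j)\ge1/2$ for large $j_0$.

*Side branches.* Fix $j$, and write $E=\widehat E_j$, $y=y(E)$ and $\varphi=\varphi_j$. On a complete tooth $s\ne j$,
$$\varphi(s,l)=b_+y^{l-s+1}+b_-y^{s-1-l},\qquad0\le l\le s-1 .$$
Equation (F.1) gives $b_+\{\Phi_s(E)-1/y\}=b_-\{y-\Phi_s(E)\}$. Since $|E-E_s|\ge2^{-s}/4$, we get $|b_+|\le C2^s|b_-|$. As $y>3$, it follows that
$$\varphi(s,1)=\zeta_s\varphi(s,0),\qquad\zeta_s=1/y+O(2^{-s}). \tag{F.2}$$
The implied constant is absolute, so $|\zeta_s|\le1/2$ for large $j_0$. We now fix $j_0$.

Consider a non-root vertex all of whose edges in $\mathsf C_n$ have conductance one. Suppose that the value of $\varphi$ at each of its at most two children is a multiple of its own value, with factor at most $1/2$ in magnitude. Its eigenvalue equation then makes its own value a multiple of its parent's, with factor at most $4/(16-2-4)<1/2$. Apply this inductively, first down each tooth whose tip is cut off and then down the spine above $j$. We obtain $\varphi(j+1)=\zeta\varphi(j)$ with $|\zeta|\le1/2$.

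*The path to the trap.* Let $v_0,\dots,v_{2j}$ be the values of $\varphi$ on the path from $0$ to $\tau_j$, and put $v_{-1}=0$. Eliminating the side branches gives
$$v_{l+1}=d_lv_l-v_{l-1},\qquad3\le d_l\le151,\qquad0\le l\le2j-2 .$$
Put $d_*=17/4-1/y(1)$. By (F.2) and $E=1+O(2^{-j})$,
$$d_l=d_*+O(2^{-l})\quad(l<j),\qquad d_l=4+O(2^{-(l-j)})\quad(l\ge j).$$
The finitely many indices $l<j_0$, and the index $l=j$, are absorbed in the constants.

Since $v_{2j}\ne0$, we have $v_0\ne0$. The ratios $t_l=v_{l+1}/v_l$ satisfy $t_0=d_0$ and $t_l=d_l-1/t_{l-1}$, so they lie in $[2,151]$. The map $t\mapsto d-1/t$ contracts distances by a factor $1/4$ on $[2,\infty)$. Let $z>2$ solve $z+1/z=d_*$. Then
$$t_l=z+O(2^{-l})\quad(l<j),\qquad t_l=y(1)+O(2^{-(l-j)})\quad(j\le l\le2j-2).$$
By (F.1), the last ratio $v_{2j}/v_{2j-1}$ lies between positive constants. The errors are summable, so $v_{2j}/v_0\asymp\{zy(1)\}^j$. Take $\alpha=1/\{zy(1)\}$. ∎

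*Spectral gap.* By Lemma F.1, all eigenvalues of $\mathsf L$ belonging to nonconstant $\psi$ exceed 1. The constant $\psi$ gives $J_{D,0}$, a rank-one perturbation of $J_{D,1}$, which therefore has at most one eigenvalue below 1. That eigenvalue must be the zero eigenvalue of $\mathsf L$. Hence $\lambda_2\le\lambda_*:=.999$.

### F.3 Localization at all times

**Lemma F.2.** For every $i\in X$ and $N\ge1$,
$$\|p_N\|_2^2\le C(\|p_N\|_\infty^2+1/m). \tag{F.3}$$
If $N\le2^{D/2}$, then also $\|p_N\|_\infty\ge cN^{-C}\lambda_*^N$.

*Proof.* Let $T\ge1$ be a large constant, and choose the integer $j$ with $T\le2^{-j}N<2T$.

If $j<j_0$, then $N$ is bounded, and both claims follow from $p_N(i)\ge2^{-N}$. If $j>D/2$, then $N>2^{D/2}$ while $m\le5\cdot16^D$. In that case $\|p_N\|_2^2\le1/m+\lambda_*^{2N}\le C/m$. We may therefore assume $j_0\le j\le D/2$.

Write $\ell(E)=1-E/1000$ and $Q_\psi=I-J_{n(\psi),\mu(\psi)}/1000$. Each $Q_\psi$ is entrywise nonnegative and satisfies $0\preceq Q_\psi\preceq I$. Let $B\in\mathcal P_{2j}$ be the block containing $i$. Section F.2 gives
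$$\|p_N\|_2^2=\sum_\psi\psi(i)^2Q_\psi^{2N}(0,0),\qquad p_N(\tau_j,B)=16^j\sum_{n(\psi)\ge2j}\psi(i)^2Q_\psi^N(0,\tau_j). \tag{F.4}$$
Projecting $\delta_i$ onto $U_t$ shows that $\sum_{n(\psi)\ge t}\psi(i)^2=16^{-t}$. The constant $\psi$ contributes $1/|X|$, which is at most a quarter of this sum.

*Upper bound.* Lemma F.1 and the first identity in (F.4) give
$$\|p_N\|_2^2\le\frac1{|X|}+\ell(4)^{2N}+C\lambda_*^{2N}\sum_{k\ge j_0}(\alpha/16)^{2k}e^{-2^{-k}N/1000}.$$
For $k\ge j$ the summands are bounded by a geometric sequence. For $k<j$ they carry a factor at most $e^{-2^{j-k}/1000}$. So the sum is at most $C(\alpha/16)^{2j}$. Since $N\ge2^j$, the ratio $\{\ell(4)/\lambda_*\}^{2N}$ obeys the same bound. Thus
$$\|p_N\|_2^2\le C/m+C\lambda_*^{2N}(\alpha/16)^{2j}. \tag{F.5}$$

*Lower bound.* Fix a nonconstant $\psi$ with $n(\psi)\ge2j$. Restricting $Q_\psi$ to $\mathsf C_{2j}$ can only decrease $Q_\psi^N(0,\tau_j)$. Apply Lemma F.1 to this restriction, whose eigenvalues satisfy $\widehat E_k-\widehat E_j\ge2^{-k}/4$ for $k<j$. Its spectral expansion gives
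$$Q_\psi^N(0,\tau_j)\ge\ell(\widehat E_j)^N\alpha^j\Big\{c-C\sum_{l\ge1}\alpha^{-l}e^{-2^lT/4000}-\alpha^{-j}e^{-2^jT/500}\Big\}.$$
The last term bounds the contribution of the eigenvalues that are at least 4, by Cauchy–Schwarz.

Fix $T$ so that the expression in braces is at least $c/2$ for every $j$. We also have $\ell(\widehat E_j)^N\ge e^{-T}\lambda_*^N$. The term of the constant $\psi$ in (F.4) is nonnegative, so
$$p_N(\tau_j,B)\ge c\lambda_*^N(\alpha/16)^j. \tag{F.6}$$
Inequalities (F.5) and (F.6) prove (F.3). The second claim follows from (F.6) and $2^j\le N$. ∎

### F.4 Proofs of Theorem 7 and Corollary 8

Let $N=q+1$. By (B.1), (F.3) and (B.2),
$$1-\rho_i\le\frac{C(\|p_N\|_\infty^2+1/m)}{S_2}\le C(\Lambda_i^2+\eta h).$$
This proves Theorem 7. Together with Proposition 2 and Lemma 1, it gives the equivalence in Corollary 8 and the assertion for $q-q_*\to\infty$.

Suppose $q\le(1-\epsilon)q_*$. Then $N=O(\log(m\eta h))=O(D)$, so eventually $N\le2^{D/2}$. Since $\lambda_*\ge\lambda_2$, Lemma F.2 and (B.2) give
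$$\rho_i\le\frac1{m\eta h\|p_N\|_\infty^2}\le CN^{C}(m\eta h)^{-\epsilon}\to0 .$$
Theorem 7 now shows that $\liminf\Lambda_i>0$. By Lemma 1, no subsequence has $\Delta_i\to0$. ∎

## Appendix G. Position relative to closely related work

**Local inference.** The filter, the influence $\Lambda_i$ and its role as a Gaussian criterion are due to Li, Lei and Wu (2026). Their result for networks with a spectral gap concerns $q=0$. Theorem 7 shows that the same obstruction can survive every gossip budget short of consensus, and Theorems 3–5 quantify how symmetry removes it. The last part of Lemma 1 is a simple reverse Berry–Esseen bound, in the spirit of Hall and Barbour (1984).

**Random walks at the spectral edge.** The probability vector $p_N^2/\|p_N\|_2^2$ is the law of the midpoint of a closed walk of length $2N$. Benjamini et al. (2007) and McKenzie et al. (2021) study the range of such walks. On a fixed infinite transitive graph, corrections to the exponential decay of return probabilities are the subject of Guivarc'h's theorem (Woess, 2000, Theorem 7.8) and of Tang (2021). Appendix C is a finite-time relative of the comparison between translates of a positive eigenfunction used in that theory. Our problem requires control of a whole row, uniformly over finite graphs.

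Frączyk et al. (2024) show that infinite bounded-degree unimodular random graphs have no atom at the top of the spectrum. This excludes the simplest mechanism for Theorem 7, a square-summable top eigenvector of the local limit. Our construction instead changes traps as time passes.

**Proof tools.** Splitting a second moment according to the order in which two paths visit their intersections is classical; see Lyons et al. (2003). Lemma D.1 inserts the contracting kernel $W^L$ into that calculation. Appendix E uses the standard multiplicative resolvent formula for free products (Woess, 2000, Section 9). That one factor can govern the asymptotics of such a walk goes back to Cartwright (1988).

Trees attached to expanders appear in Lubetzky and Sly (2011) and Alon et al. (2019). The decomposition by height in Appendix F resembles that of the canopy graph (Aizenman and Warzel, 2006). Concentration on a succession of rarer and deeper traps is familiar from the parabolic Anderson model with unbounded random potentials (König et al., 2009). Theorem 7 realizes it for a doubly stochastic matrix with bounded degrees and a uniform spectral gap, simultaneously for most starting points.
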